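# A Short Proof of the Optimal Measurement Period in Discounted LQG Control with Costly Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted infinite-horizon Linear-Quadratic-Gaussian (LQG) control in which each exact measurement of the state has a fixed price. Under controllability and observability assumptions, Huang and Zhu characterized an optimal strategy: apply the linear-quadratic gain to a state estimate, and measure periodically or never, according to explicit thresholds on the price. We give a short proof of their theorem, with the transposes in its covariance formulas corrected. After completing a square, we spread the price of each measurement over the subsequent time steps. One inequality then bounds the cost of every schedule, and the periodic schedule attains it. The proof uses no Bellman equation, and its only imported result is the solvability of the algebraic Riccati equation. Two examples show that the correction is necessary and that instability alone does not force the controller to measure.

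## I. Introduction

A controller that pays for its measurements must decide how long to act on old information. Waiting saves money, but the estimation error accumulates and the control deteriorates. For a linear system with a discounted quadratic cost and a fixed price per exact measurement, Huang and Zhu [1, Theorem 2] resolved this trade-off in closed form, under the usual controllability and observability assumptions.

Their proof has five stages. It changes the strategy space, derives a dynamic programming equation with a variable lookahead, solves an inner finite-horizon problem, identifies the quadratic part of the value function, and analyzes a scalar fixed-point equation in three cases. In this paper we reach the same characterization from one identity and one inequality.

### A. Related Works

The choice of measurement times over a finite horizon goes back to Kushner [2], Meier, Peschon and Dressler [3], and Cooper and Nahi [4]. Separating control from estimation by completing a square is classical [5, Ch. 8]. Andersland [6] showed that conditioning can replace dynamic programming in proving that open-loop measurement schedules are optimal. Our Lemma 1 uses these two known ideas, and we prove it in full. Antunes and Hespanha [7] use the same cost decomposition, together with convexity, to compare periodic schedules under the average-cost criterion. Dance and Silander [8] treat scalar systems with noisy costly observations.

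After the separation, it remains to minimize a nondecreasing function of the age of the last measurement, plus the measurement charges. The works closest to this step are [9] and [10]. Tripathi and Modiano [9, Theorem 1] solve the average-cost version by constructing a cost-to-go function on the ages and checking the Bellman equation, with a separate construction when it is optimal never to update. Their optimal average cost is the counterpart of our level $\lambda$. Niño-Mora [10] treats a more general discounted model by computing the cost and work of threshold policies and applying a verification theorem for indexability. In the language of these papers, the thresholds of [1] are Whittle indices.

Spreading a fixed price over time is also an old idea. Hotelling [11] equates the value of a machine with its discounted future rents. The linear programming dual of lot sizing divides each ordering cost among later demands [12], and primal-dual methods have been applied to online age minimization [13]. Our Lemma 2 is an argument of this type.

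### B. Contributions

The contribution is the proof. We observe that, in this problem, a single number $\lambda$ specifies how to spread the price so that every time step costs at least $\lambda$. Under the periodic schedule, every time step costs exactly $\lambda$.

Compared with [1], the proof needs no second strategy space, Markov decision theory, Riccati recursion or contraction argument. Compared with combining separation and the methods of [9], [10], it needs no cost-to-go function on the ages and no verification theorem. Measuring always, periodically and never are covered by the same inequality, which holds on every sample path.

We prove all three parts of [1, Theorem 2], including its assertions about the fixed-point equation, with optimality over all history-dependent strategies. The statement needs one correction. Where [1] prints $(A')^kC'\Sigma CA^k$, the dynamics give $A^kC\Sigma C'(A')^k$. Section IV shows that the printed version can select a suboptimal period.

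**Organization of the rest of the paper.** Section II sets up the problem. Section III states two lemmas and the theorem, and Section IV works out two examples. All proofs are in the Appendix.

### C. Notation

A prime denotes transposition, $\operatorname{Tr}$ the trace and $\operatorname{Id}$ the identity. We write $M\ge0$ and $M>0$ for positive semidefinite and positive definite matrices, and $\|z\|_M^2=z'Mz$. A matrix is *stable* if all its eigenvalues have modulus less than one. For real $z$, let $z^+=\max(z,0)$. Empty sums are zero, $\min\emptyset=\infty$, and $\beta^\infty=0$.

## II. Formulation

The state $x_t\in\mathbb R^q$ and the observation $y_t$ obey

$$
x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad y_t=i_tx_t, \tag{1}
$$

with a known initial state $x_0=x$. The noises $w_t$ are independent and Gaussian, with mean zero and covariance $\Sigma$. Put $W=C\Sigma C'$.

At time $t$, the controller chooses $i_t\in\{0,1\}$ as a function of $x$ and its earlier decisions and observations. It then sees $y_t$ and chooses $u_t\in\mathbb R^p$. A strategy $\pi$ is any sequence of measurable rules of this kind. Its cost, and the value of the problem, are

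$$
F(\pi;x)=\mathbb E\sum_{t=0}^\infty\beta^t\big(x_t'Qx_t+u_t'Ru_t+Oi_t\big),\qquad V(x)=\inf_\pi F(\pi;x). \tag{2}
$$

Throughout, $0<\beta<1$, $O\ge0$, $R>0$ and $Q=J'J$. As in [1, Theorem 2], $(A,B)$ is controllable and $(A,J)$ is observable.

We use one standard fact. Under these assumptions, the Riccati equation

$$
P=Q+\beta A'PA-\beta^2A'PB(R+\beta B'PB)^{-1}B'PA \tag{3}
$$

has a unique positive semidefinite solution $P$, and $P>0$. This is the undiscounted result in [14, Section 4.1] applied to $(\sqrt\beta A,\sqrt\beta B)$. Define

$$
S=R+\beta B'PB,\qquad K=\beta S^{-1}B'PA,\qquad \varphi=K'SK,\qquad c=\beta\operatorname{Tr}(PW).
$$

Then (3) reads $P+\varphi=Q+\beta A'PA$.

## III. Theoretical Analysis

We first express the cost in terms of the age of the last measurement. We then bound that expression from below and read off the optimal strategy.

### A. An Equivalent Representation of the Cost

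Let $\mathcal M=\{0\}\cup\{t:i_t=1\}$ be the set of times at which the state is revealed. The *age* at time $t$ is

$$
m_t=t-\max\{s\in\mathcal M:s\le t\}.
$$

Define the estimate $\hat x_t=x_t$ for $t\in\mathcal M$, and $\hat x_t=A\hat x_{t-1}+Bu_{t-1}$ otherwise. Finally, set

$$
P_j=\sum_{k=0}^{j-1}A^kW(A')^k,\qquad g_j=\operatorname{Tr}(P_j\varphi). \tag{4}
$$

Since $W\ge0$ and $\varphi\ge0$, we have $0=g_0\le g_1\le g_2\le\cdots$.

**Lemma 1.** *For every strategy $\pi$, the following identity holds in $[0,\infty]$:*

$$
F(\pi;x)=x'Px+\frac{c}{1-\beta}+\mathbb E\sum_{t=0}^\infty\beta^t\|u_t+K\hat x_t\|_S^2+\mathbb E\sum_{t=0}^\infty\beta^t\big(g_{m_t}+Oi_t\big). \tag{5}
$$

*Proof.* See Appendix A.

### B. Paying for Measurements in Installments

For $z\ge0$, let

$$
\Phi(z)=\sum_{j=0}^\infty\beta^j(z-g_j)^+ .
$$

This function vanishes at zero and is Lipschitz with constant $1/(1-\beta)$. Its first term is $z$, and its other terms are nondecreasing. Hence $\Phi$ is a strictly increasing bijection of $[0,\infty)$, and we can define

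$$
\lambda=\Phi^{-1}(O),\qquad T^*=\min\{j:g_j>\lambda\}\in\{1,2,\dots,\infty\}. \tag{6}
$$

The equation $O=\Phi(\lambda)$ says that paying $O$ now is equivalent to paying an installment $(\lambda-g_j)^+$ after $j$ steps, for every $j\ge0$. The installment due on the latest measurement raises the current cost $g_{m_t}$ to at least $\lambda$. This is the content of the next lemma.

**Lemma 2.** *Every sequence $(i_t)$ in $\{0,1\}$ satisfies*

$$
\sum_{t=0}^\infty\beta^t\big(g_{m_t}+Oi_t\big)\ \ge\ \frac{\lambda}{1-\beta}-O. \tag{7}
$$

*Equality holds for the schedule that measures exactly at $T^*,2T^*,\dots$, which means never if $T^*=\infty$.*

*Proof.* See Appendix B.

### C. The Optimal Measurement and Control Strategies

For $T\in\{0,1,\dots,\infty\}$, define the thresholds

$$
\theta_T=\sum_{k=0}^{T-1}\frac{1-\beta^{k+1}}{1-\beta}\operatorname{Tr}\big(A^kW(A')^k\varphi\big).
$$

They are nondecreasing in $T$, and $\theta_\infty$ may be infinite.

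**Theorem 1** (Huang and Zhu [1], with corrected covariances). *Let $(A,B)$ be controllable and $(A,J)$ observable. For every initial state, it is optimal to measure exactly at $T^*,2T^*,\dots$ and to apply $u_t=-K\hat x_t$. The value function is $V(x)=x'Px+r$, where $r$ is the unique real solution of*

$$
r=\inf_{1\le T<\infty}\Big\{\sum_{t=0}^{T-1}\beta^t\operatorname{Tr}(P_t\varphi)+\sum_{t=1}^{T}\beta^t\operatorname{Tr}(PW)+\beta^T(r+O)\Big\}. \tag{8}
$$

*Moreover:*

1. *If $O<\operatorname{Tr}(W\varphi)$, then $T^*=1$ and $r=\frac{\beta}{1-\beta}\big(\operatorname{Tr}(PW)+O\big)$.*

2. *If $O<\theta_\infty$, then $T^*$ is the unique positive integer satisfying*
$$
\theta_{T^*-1}\le O<\theta_{T^*}, \tag{9}
$$
*and*
$$
r=\frac{\sum_{t=0}^{T^*-1}\beta^t\operatorname{Tr}(P_t\varphi)}{1-\beta^{T^*}}+\frac{\beta}{1-\beta}\operatorname{Tr}(PW)+\frac{\beta^{T^*}}{1-\beta^{T^*}}\,O. \tag{10}
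$$

3. *If $O\ge\theta_\infty$, then $T^*=\infty$ and*
$$
r=\sum_{t=0}^\infty\beta^t\operatorname{Tr}(P_t\varphi)+\frac{\beta}{1-\beta}\operatorname{Tr}(PW).
$$
*Whenever $A$ is stable, the Lyapunov equation $W_\infty-AW_\infty A'=W$ has a unique solution, and*
$$
\theta_\infty=\frac{\operatorname{Tr}(W_\infty\varphi)}{1-\beta}-\sum_{t=0}^\infty\beta^t\operatorname{Tr}(P_t\varphi). \tag{11}
$$

4. *If $A$ is not stable, $W>0$ and $\varphi>0$, then $\theta_\infty=\infty$, so $T^*$ is finite for every $O$.*

*Proof.* See Appendix C.

**Remark 1.** Items 1–3 cover the three parts of [1, Theorem 2]. The condition $O<\theta_\infty$ in item 2 says exactly that (9) has a finite solution. Item 3 also decides when never measuring is optimal for unstable $A$. Item 4 is the additional conclusion reached in [1, Appendix E].

**Remark 2.** The proof uses only that the noises are independent, with mean zero and covariance $\Sigma$. They need not be Gaussian, and $W$ may be singular except in item 4.

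## IV. Experiments

We examine two systems that can be solved exactly by hand. Neither is used in the proof. Both have $C=\Sigma=\operatorname{Id}$.

The first shows that the covariance correction is needed. Take

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=Q=R=\operatorname{Id},\qquad \beta=\tfrac12,\qquad O=\tfrac13 .
$$

Substitution in (3) gives $P=\operatorname{diag}(1,\tfrac43)$ and $\varphi=\operatorname{diag}(0,\tfrac16)$. Since $\operatorname{Tr}(AA'\varphi)=0$ and $A^2=0$, we have $g_j=\tfrac16$ for all $j\ge1$, and $\theta_\infty=\tfrac16$. Never measuring is therefore optimal, with $r=\tfrac73+\tfrac16$.

The formula printed in [1] uses $\operatorname{Tr}(A'A\varphi)=\tfrac16$ in place of $\operatorname{Tr}(AA'\varphi)$. Its first two thresholds are $\tfrac16$ and $\tfrac5{12}$, so it selects period two. By (5), the least cost with that period is $x'Px+\tfrac73+\tfrac29$, which is strictly larger than the optimum.

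The second system shows that the hypothesis $\varphi>0$ cannot simply be dropped from item 4. Take

$$
A=\begin{bmatrix}2&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad R=1,\qquad \beta=\tfrac1{10},\qquad Q=\operatorname{Id}-\beta A'A .
$$

The pair $(A,B)$ is controllable. The eigenvalues of $Q$ are $\tfrac12$ and $1$, so $(A,J)$ is observable. Since $B'A=0$, the solution of (3) is $P=\operatorname{Id}$, and $\varphi=0$. Thus $\theta_\infty=0$, and never measuring is optimal at every price, although $A$ is unstable. Contrary to [1, Remark 5], stability is not necessary for this to happen.

## V. Conclusions

We have proved the characterization of Huang and Zhu, with corrected covariances, by completing a square and spreading the measurement price over time. The scalar equation $\Phi(\lambda)=O$ determines both the period and the constant term of the value function. The argument relies on each measurement revealing the state exactly, because this makes the estimation cost a function of the age alone.

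## Appendix

### A. Proof of Lemma 1

Write $\ell_t=x_t'Qx_t+u_t'Ru_t$. Expanding both sides and using (3) gives

$$
\ell_t+\beta\|Ax_t+Bu_t\|_P^2=\|x_t\|_P^2+\|u_t+Kx_t\|_S^2 .
$$

The noise $w_t$ is centered and independent of $(x_t,u_t)$, so $\beta\,\mathbb E\|x_{t+1}\|_P^2=\beta\,\mathbb E\|Ax_t+Bu_t\|_P^2+c$. Induction on $N$ yields

$$
\sum_{t<N}\beta^t\,\mathbb E\ell_t+\beta^N\mathbb E\|x_N\|_P^2=x'Px+\sum_{t<N}\beta^t\big(c+\mathbb E\|u_t+Kx_t\|_S^2\big).
$$

The induction involves no subtraction, so it is valid in $[0,\infty]$. We claim that letting $N\to\infty$ gives

$$
\sum_{t\ge0}\beta^t\,\mathbb E\ell_t=x'Px+\frac{c}{1-\beta}+\sum_{t\ge0}\beta^t\,\mathbb E\|u_t+Kx_t\|_S^2 . \tag{12}
$$

This is immediate if the left side is infinite. Otherwise $\beta^t\mathbb E\ell_t\to0$. By observability and (1), $x_N$ is a fixed linear function of $(Jx_{N+k},u_{N+k},w_{N+k})_{0\le k<q}$. Since $R>0$, there is a constant $\kappa$, independent of $N$, such that

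$$
\|x_N\|_P^2\le\kappa\sum_{k<q}\big(\ell_{N+k}+w_{N+k}'w_{N+k}\big).
$$

Hence $\beta^N\mathbb E\|x_N\|_P^2\to0$, which proves (12).

Now fix $0\le j\le t$ and put $s=t-j$. On the event $E=\{m_t=j\}$,

$$
x_t-\hat x_t=e,\qquad\text{where } e:=\sum_{k<j}A^kCw_{t-1-k}.
$$

Take a noise sequence in $E$ and alter $w_s,w_{s+1},\dots$ arbitrarily. The controller's history through time $s$ is unchanged, by causality. At each later time up to $t$, the same history produces the same decision not to measure, the same observation $0$ and the same control.

Thus $\mathbf 1_E$ and $\mathbf 1_E(u_t+K\hat x_t)$ depend only on $w_0,\dots,w_{s-1}$. The vector $e$ is independent of these noises, with mean zero and covariance $P_j$. Conditioning on them gives

$$
\mathbb E\big[\mathbf 1_E\|u_t+Kx_t\|_S^2\big]=\mathbb E\big[\mathbf 1_E\big(\|u_t+K\hat x_t\|_S^2+g_j\big)\big].
$$

Sum over $j$, substitute in (12), and add the measurement costs to obtain (5). ∎

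### B. Proof of Lemma 2

Substitute $O=\Phi(\lambda)$, regroup the nonnegative terms by time, and keep only the installment from the latest element of $\mathcal M$:

$$
O+\sum_{t\ge0}\beta^tOi_t\ \ge\ \sum_{s\in\mathcal M}\beta^sO\ =\ \sum_{t\ge0}\beta^t\sum_{\substack{s\in\mathcal M\\ s\le t}}(\lambda-g_{t-s})^+\ \ge\ \sum_{t\ge0}\beta^t(\lambda-g_{m_t})^+ .
$$

Adding $\sum_t\beta^tg_{m_t}$ and using $g_{m_t}+(\lambda-g_{m_t})^+\ge\lambda$ proves (7).

For the stated schedule, all three inequalities are equalities. The first is tight because $i_0=0$. The second is tight because each discarded term has $t-s\ge T^*$, so $g_{t-s}>\lambda$. The third is tight because $m_t<T^*$, so $g_{m_t}\le\lambda$. ∎

### C. Proof of Theorem 1

*Optimality.* In (5), the first sum is nonnegative, and the second obeys (7) on every sample path. The stated strategy makes the first sum zero and attains equality in (7). It is therefore optimal, and

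$$
V(x)=x'Px+r,\qquad r=\frac{c+\lambda}{1-\beta}-O .
$$

Under this strategy the ages cycle through $0,\dots,T^*-1$, so summing a geometric series in (5) gives (10). If $T^*=\infty$, then $m_t=t$, and (5) gives the value in item 3.

*Thresholds.* For finite $T$,

$$
\Phi(g_T)=\sum_{j<T}\beta^j(g_T-g_j)=\sum_{k<T}(g_{k+1}-g_k)\sum_{j\le k}\beta^j=\theta_T .
$$

Since $\Phi$ is strictly increasing, (6) becomes $T^*=\min\{T\in\{1,2,\dots\}:\theta_T>O\}$. This proves (9), and shows that $T^*=\infty$ exactly when $O\ge\theta_\infty$. Item 1 is the case $O<\theta_1=\operatorname{Tr}(W\varphi)$.

*The limit $\theta_\infty$.* If $A$ is stable, then $P_j$ converges to a solution $W_\infty$ of the Lyapunov equation. Any solution $X$ satisfies $X=P_j+A^jX(A')^j$ for all $j$, so $X=W_\infty$. Continuity of $\Phi$ gives $\theta_\infty=\Phi(\operatorname{Tr}(W_\infty\varphi))$, which is (11).

Under the hypotheses of item 4, choose $\varepsilon>0$ with $W\ge\varepsilon\operatorname{Id}$ and $\varphi\ge\varepsilon\operatorname{Id}$. Since $A^k$ has an eigenvalue of modulus at least one,

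$$
\operatorname{Tr}\big(A^kW(A')^k\varphi\big)\ge\varepsilon^2\operatorname{Tr}\big(A^k(A')^k\big)\ge\varepsilon^2
$$

for every $k$. Hence $\theta_\infty=\infty$.

*The fixed-point equation.* Write an arbitrary real candidate for (8) as $\rho=(c+z)/(1-\beta)-O$. The expression in braces, evaluated at $\rho$, equals $\rho+O-\sum_{t<T}\beta^t(z-g_t)$. So $\rho$ solves (8) if and only if

$$
O=\sup_{1\le T<\infty}\sum_{t<T}\beta^t(z-g_t).
$$

For $z<0$, the supremum is $z$, which cannot equal $O$. For $z\ge0$, it is $\Phi(z)$, because $(g_t)$ is nondecreasing and so the nonnegative terms come first. The unique solution is therefore $z=\lambda$, that is, $\rho=r$. ∎
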